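# Learning Prices and Deadlines from Response Times at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

A time-limited offer ends with a timestamp as well as a decision. When timing is independent of valuation, Bekci (2026) shows that the optimal regret for learning personalized prices and deadlines is of order $T^{2/3}$. We study customers who respond faster the further they are from indifference. The demand curve and the monotone map from surplus to response time are unknown and nonparametric, and both may change with the deadline. We assume i.i.d. contexts, a menu of $L$ deadlines, Lipschitz demand with bounded valuations, and optimal profit bounded away from zero. For a $d$-dimensional linear valuation index, we obtain regret $\tilde O(L\sqrt{dT})$ against the oracle that personalizes both price and deadline, net of holding costs. If the response model holds only up to a known distributional error $\sigma$, the bound grows by $\tilde O(L\sigma T)$. This dependence on $T$ and $\sigma$ is optimal up to logarithms for $\sigma\le T^{-1/3}$. The main tool is a maximum principle showing that outcome distributions can be estimated at a nearly parametric rate under any sampling design. Our policy is not computationally efficient.

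## 1. Introduction

Two customers receive the same ten-minute quote. One accepts at once, and the other accepts just before it expires. A seller who records only sales treats them alike, although the first would probably have paid more.

Bekci (2026) introduced the problem of learning a price and a deadline for each customer when open offers are costly and late decisions are censored. In that model, delay is conditionally independent of valuation and follows a known link. Timing is then a nuisance to be corrected for, and the optimal regret is the $T^{2/3}$ rate of pricing from binary feedback. We ask what the seller can achieve when delay reflects valuation in an unknown way.

If the map from surplus to delay were known, a timely response would reveal the valuation. We call this map the *clock*. An unknown clock is a second nonparametric object, and the direct way of learning it gains nothing. Spending $n$ rounds on random prices to reach accuracy $n^{-1/2}$ costs $n+T/\sqrt n$, which is again at least $T^{2/3}$. The clock must therefore be learned from nearly optimal offers, however irregularly they are placed. Personalized deadlines add a further difficulty. Comparing two deadlines requires the *level* of profit under each, at every context, and their clocks may be unrelated.

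**Main Contributions.**

1. **Square-root regret for joint price–deadline learning.** Under Assumption 1, we obtain regret $\tilde O(L(\sqrt{T\log(2|\mathcal V|)}+\sigma T))$ for any finite class $\mathcal V$ of valuation indices. Linear indices follow by discretization.
2. **Estimation under any design.** The conditional law of the decision and its time can be estimated from $n$ arrivals with mean squared error $\tilde O(\log(2|\mathcal V|)/n+\sigma^2)$, averaged over the design. No condition is placed on the distribution of contexts or prices.
3. **The value of a timestamp.** A lower bound of order $\sqrt T+\min\{\sigma T,T^{2/3}\}$ shows how accurate the response model must be to help. Without timestamps, $T^{2/3}$ is unavoidable even when $\sigma=0$.

Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 present the algorithm and its guarantees. Sections 6 and 7 discuss implications and open questions. The Appendix contains the remaining proofs.

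## 2. Literature Review

*Dynamic pricing.* The $T^{2/3}$ rate for binary feedback goes back to Kleinberg and Leighton (2003). Contextual versions include Tullii et al. (2024) and Xu and Wang (2026). Gong et al. (2026) let the purchased quantity depend on surplus through an unknown function. We take our objective and benchmark from Bekci (2026). The two models are not nested: that paper allows arbitrary context sequences and context-dependent timing, but requires a parametric link and conditional independence.

*Richer feedback.* Dai et al. (2026) and Zuo (2026) reach $\tilde O(\sqrt T)$ by offering menus of lotteries, which reveal one customer's decision at two known prices. We post a single price, and the surplus that corresponds to a given response time is unknown. Our allocation of samples across dyadic intervals follows the same principle as the segment trees of Dai et al. (2026).

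*Response times.* The monotone chronometric model comes from Alós-Ferrer et al. (2021) and Benkert et al. (2024), who study identification. Li et al. (2024) use response times in bandits under a parametric diffusion model.

*Transformation models.* Statistically, our feedback follows a censored transformation model. Horowitz (1996) and Chen (2002) obtain root-$n$ estimators under smoothness and covariate-density conditions, which nearly optimal prices need not satisfy. Torgovitsky (2015) and D'Haultfœuille and Février (2015) prove identification by iterating quantile-matching maps. Lemma 1 is a quantitative relative of that idea. We also use staircase approximations familiar from planar matching (Leighton and Shor 1989), selection by pairwise tests (Birgé 2006), and a comparison of true and estimated gaps as in Simchi-Levi and Xu (2022).

## 3. Model Formulation

**Offers and feedback.** In period $t\le T$, the seller observes a context $x_t$ and posts an offer $a_t=(p_t,\mu_t)\in[0,2]\times\mathcal M$. The menu $\mathcal M\subset(0,\bar\mu]$ has $L$ deadlines. If the customer acts after a delay $d_t<\mu_t$, set $Z_t=\mu_t-d_t$ for a purchase and $Z_t=-(\mu_t-d_t)$ for a rejection. If the offer expires, set $Z_t=0$. The seller learns $Z_t$ by time $t+\mu_t$.

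**Profit and regret.** With holding-cost rate $\bar h\ge0$, define

$$r(x;p,\mu)=\mathbb E\big[p\,\mathbb I\{Z>0\}-\bar h(\mu-|Z|)\mid x,p,\mu\big],$$

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big[\sup_a r(x_t;a)-r(x_t;a_t)\Big].$$

**Chronometric models.** Let $\mathcal V$ be a finite class of functions from contexts to $[0,1]$. A *model* for deadline $\mu$ is a triple $\omega=(m,D,\psi)$:

- The index $m$ belongs to $\mathcal V$.
- The demand curve $D$ is the $L_D$-Lipschitz survival function of a shock $\xi\in[-1,1]$.
- The clock $\psi:\mathbb R\to(-\mu,\mu)$ is nondecreasing, has $\psi(0)=0$, and is strictly increasing outside its zero set.

The model predicts $Z=\psi(m(x)+\xi-p)$. Only surpluses in $[-3,2]$ occur, so we may take $\psi(\pm\infty)=\pm\mu$. Write $G^\omega(z\mid x,p)$ for the predicted probability of $Z>z$, and call $p-m(x)$ the *offset*.

**Assumption 1.**

1. *(Stochastic primitives)* Contexts are i.i.d. with an arbitrary unknown law. Given $(x_t,a_t)$, the outcome $Z_t$ is independent of the past and has a time-invariant law.
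2. *(Chronometric response)* For each $\mu$ there is a model $\omega^*_\mu$ such that $|\mathbb P(Z>z\mid x,p,\mu)-G^{\omega^*_\mu}(z\mid x,p)|\le\sigma$ for all $x,p,z$.
3. *(Profitability)* $\sup_a r(x;a)\ge r_0>0$ for every $x$.

The seller knows $T,\mathcal V,L_D,r_0,\bar h$ and the bound $\sigma$.

**Remark 1.** The zero set of $\psi$ describes customers who hesitate past the deadline. It may include every nonbuyer, so rejections need not be reported. Models for different deadlines may be unrelated, which allows both urgency and direct effects on valuation. The error $\sigma$ accommodates a fraction $\sigma$ of customers who behave arbitrarily, or misperceptions of surplus of size at most $\sigma/L_D$.

**Notation.** Constants $C,c$ depend only on $L_D,r_0,\bar h,\bar\mu$. Set

$$H=C_1\log(T|\mathcal V|),\qquad \ell=C_0\log T,$$

where $C_1$ is a large absolute constant and $C_0$ is large relative to all constants $C$. For a model $\omega$ of deadline $\mu$ and an offer $a=(p,\mu)$, define

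$$e(\omega;x,a)=(2+2\bar h\bar\mu)\sup_z\big|G^\omega(z\mid x,p)-G^{\omega^*_\mu}(z\mid x,p)\big|.$$

This bounds the difference between the two predicted profits. Given one model per deadline, the *gap* $\Gamma^\omega(x,a)$ is the best predicted profit at $x$ minus the predicted profit of $a$. Write $\Gamma=\Gamma^{\omega^*}$.

## 4. Proposed Algorithm

Our policy, Chronometric Optimization of Prices and Time limits (COPT), alternates between fitting models and sampling offers that they predict to be nearly optimal.

**Fitting a model.** Fix a deadline. A *design* is a rule that, given $x$, either abstains or draws a price. Let $\nu$ be the resulting subprobability law of $(x,p)$. A *batch* applies the design to $n$ fresh arrivals.

For $m,m'\in\mathcal V$, order the samples in a batch by $p-m(x)$, breaking ties by time. A *block* is the intersection of a run of consecutive samples with a set $\{m(x)-m'(x)\in I'\}$, where $I'$ is an interval. For a block $B$ and an interval $J$, let $N(B,J)$ count the samples in $B$ with $Z\in J$. Let $N^\omega(B,J)$ be the expected count under $\omega$, given the contexts and prices. A model *passes* the batch if, for all $B$ and $J$,

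$$|N(B,J)-N^\omega(B,J)|\le\sqrt{HN^\omega(B,J)}+H+3\sigma|B|.\tag{1}$$

The routine Fit receives designs $\nu_1,\dots,\nu_k$ and sizes $n_1,\dots,n_k$. Put $\beta_j=\ell^8(H/n_j+\sigma^2)$.

1. Collect a training batch and a validation batch from each design.
2. For each $m\in\mathcal V$, choose one candidate model with index $m$ that passes all training batches, if one exists.
3. For each pair of candidates and each $(x,p)$, fix a threshold $z$ at which $|G^\omega-G^{\omega'}|$ is at least half its supremum. Let $f,f'$ be the two predictions at $z$, and let $Y=\mathbb I\{Z>z\}$. On validation batch $j$, compute
$$W_j(\omega,\omega')=\frac1{n_j}\sum\big[(Y-f)^2-(Y-f')^2\big].$$
4. Return a candidate minimizing $\max_{j,\omega'}W_j(\omega,\omega')/\beta_j$. If there is no candidate, return any model.

The next lemma explains why these tests suffice. Think of $E(\delta,s)$ as a model's error in predicting that surplus exceeds $s$ at offset $\delta$. Increments in $s$ concern rare events and are cheap to estimate. The lemma turns control of increments into control of levels.

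**Lemma 1 (Maximum principle).** *Let $E(\delta,s)=S'(\delta+g(s))-S(\delta+s)$, where $S'$ is nonincreasing and $L_D$-Lipschitz and $g$ is bounded on $[0,2w]$. Let $I_1\le I_2\le I_3$ be nonempty finite multisets in an interval of length $w$. Let $\bar E_i$ be the mean of $E(\delta,0)$ over $I_i$.*

*Suppose the mean of $E(\delta,\gamma(\delta))$ over $I_i$ is within $\rho$ of $\bar E_i$ whenever $\gamma$ is a row $\gamma(\delta)=s$ or a diagonal $\gamma(\delta)=v-\delta$ that maps $I_i$ into $[0,2w]$. Then*

$$|\bar E_2|\le\max\{|\bar E_1|,|\bar E_3|\}+2\rho.$$

*Proof.* Suppose $\alpha:=\bar E_2-\max\{\bar E_1,\bar E_3\}-2\rho>0$. Given $s\in[0,2w]$, choose $\delta\in I_2$ with $E(\delta,s)\ge\bar E_2-\rho$, and put $v=\delta+s$. Take $i=1$ if $s\le w$, and $i=3$ otherwise. The diagonal with this $v$ maps $I_i$ into $[0,2w]$. Hence some $\tilde\delta\in I_i$ and $\tilde s=v-\tilde\delta$ satisfy $E(\tilde\delta,\tilde s)\le\bar E_i+\rho$.

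The two $S$ terms coincide, so $S'(\delta+g(s))-S'(\tilde\delta+g(\tilde s))\ge\alpha$. Therefore

$$g(\tilde s)-\tilde s\ge g(s)-s+\alpha/L_D.$$

Repeating this step contradicts the boundedness of $g$. Reversing the inequalities gives $\bar E_2\ge\min\{\bar E_1,\bar E_3\}-2\rho$. □

**Lemma 2 (Estimation under any design).** *Suppose parts 1 and 2 of Assumption 1 hold, $k\le T$, and $n_j\le2T$. With probability at least $1-T^{-4}$, the output $\hat\omega$ of Fit has the following properties for every $j$.*

*(a) On training batch $j$, writing $N^*=N^{\omega^*}$, all $B$ and $J$ satisfy*

$$|N^{\hat\omega}(B,J)-N^*(B,J)|\le C\big(\sqrt{HN^*(B,J)}+H+\sigma|B|\big).\tag{2}$$

*(b) For all $m,m'\in\mathcal V$ and intervals $I,I'$, if the region $\{p-m(x)\in I,\ m(x)-m'(x)\in I'\}$ has expected training count at least $H$, then it receives at least half that count.*

*(c) $\int e(\hat\omega;x,a)^2\,d\nu_j\le C\beta_j$.*

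**Grouping contexts.** In a fixed model, the predicted profit at index value $v$ and offset $\delta$ has the form

$$R(v,\delta)=(v+\delta)S(\delta)-\mathrm{cost}(\delta),$$

where the sale probability $S$ is nonincreasing. Let $V(v)=\max_{|\delta|\le1}R(v,\delta)$. For an interval $c\subset[0,1]$, let $A_c$ be the set of $\delta\in[-1,1]$ that are $\alpha$-optimal at some $v\in c$.

**Lemma 3.** *For $0<\alpha\le1/2$, one can partition $[0,1]$ into at most $2/\alpha$ intervals, called cells, such that every $\delta\in A_c$ is $2\alpha$-optimal throughout $c$, and $\sum_c\operatorname{diam}A_c\le C\log(1/\alpha)$.*

**Exploration designs.** Set

$$\varepsilon_*=\sqrt{H/T}+\ell^2\sigma,\qquad \varepsilon_k=2^{1-k}\ell^{-2},\qquad \eta_k=\varepsilon_k/\ell^2,\qquad n_k=\Big\lceil\frac{H}{\varepsilon_*\varepsilon_k}\Big\rceil.$$

Let $K$ be the last level with $\varepsilon_K\ge\varepsilon_*$. If there is none, or if $L>T$, any policy meets the bound of Theorem 1. We exclude these cases.

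The level-1 design draws a price uniformly from $\eta_1\mathbb Z\cap[0,2]$.

For $k\ge2$, the design for deadline $\mu$ uses the models $\hat\omega_{k-1}$ from the preceding stage. Let $m'$ be their index for $\mu$. Call $\mu$ *active* at $x$ if some offer with this deadline has $\hat\omega_{k-1}$-gap at most $14\varepsilon_k$.

Apply Lemma 3 to the fitted model for $\mu$ with $\alpha=14\varepsilon_k$. Let $\mathcal G_c$ consist of the points of $\eta_k\mathbb Z$ within $\ell\varepsilon_k$ of $A_c$. Let $w_c$ be the smallest number $2^i\eta_k$ exceeding $\operatorname{diam}\mathcal G_c$. Bisect $[\min\mathcal G_c,\min\mathcal G_c+w_c)$ repeatedly, down to length $\eta_k$. The *hubs of scale $w$* are the smallest and largest points of $\mathcal G_c$ in each piece of length $w$.

If $\mu$ is inactive at $x$, the design abstains, and the seller posts the $\hat\omega_{k-1}$-optimal offer. Otherwise, take the cell containing $m'(x)$. Draw a scale, a hub $\delta$ of that scale, and a perturbation $U\in\eta_k\mathbb Z\cap[-\ell\varepsilon_k,\ell\varepsilon_k]$, each uniformly. Post $m'(x)+\delta+U$, clipped to $[0,2]$. By construction and Lemma 3,

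$$\mathbb P(\text{a given hub of scale }w\text{ and a given }U)\ge\frac{w}{6\ell^4w_c},\qquad \sum_cw_c\le C\ell.\tag{3}$$

**Algorithm 1 (COPT).**

1. For stages $k=1,\dots,K$:
   - Build the level-$k$ designs.
   - For each deadline, collect fresh batches from its designs of levels $1,\dots,k$.
   - Post arbitrary offers for $\lceil\bar\mu\rceil$ periods while feedback matures.
   - Complete Fit for each deadline, obtaining the family $\hat\omega_k$.
2. Afterward, post the $\hat\omega_K$-optimal offer. Stop whenever period $T$ is reached.

**Computational complexity.** Fit enumerates $\mathcal V$ and solves a nonconvex feasibility problem for each index. We make no running-time claim.

## 5. Regret Analysis

**Theorem 1.** *Let $T\ge4$. Under Assumption 1, COPT satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le C\,L\,(\log T)^{C'}\Big(\sqrt{T\log(2|\mathcal V|)}+\sigma T\Big),$$

*where $C'$ is an absolute constant. For linear indices $x^\top\theta_\mu\in[0,1]$ with $x,\theta_\mu\in\mathbb R^d$ of bounded norm, the expected regret is $\tilde O(L(\sqrt{dT}+\sigma T))$.*

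*Proof sketch.* Lemma 2 gives accuracy on average over a design, hence at the two extreme hubs of a cell for most contexts. Lemma 1 carries this accuracy to every other hub. A batch at accuracy $\varepsilon_k$ has about $H/(\varepsilon_*\varepsilon_k)$ rounds, each losing $\tilde O(\varepsilon_k)$. It fails on a fraction $\tilde O(\varepsilon_*/\varepsilon_k)$ of contexts, which thereafter lose $\tilde O(\varepsilon_k)$ per round. Both losses are $\tilde O(T\varepsilon_*)$. Appendix EC.3 gives the full proof. □

### 5.1. Rate optimality and the value of timestamps

**Theorem 2.** *Take one context, one deadline, $\bar h=0$, $L_D=4$ and $r_0=1/4$. There is an absolute $c>0$ with the following properties.*

*(a) For all $T$ and $\sigma\in[0,1]$, every policy has expected regret at least $c(\sqrt T+\min\{\sigma T,T^{2/3}\})$ on some instance satisfying Assumption 1.*

*(b) Every policy that uses only the signs of the $Z_t$ has expected regret at least $cT^{2/3}$ on some such instance with $\sigma=0$.*

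For fixed $L$ and $d$, and $\sigma\le T^{-1/3}$, the rate $\sqrt T+\sigma T$ therefore cannot be improved beyond logarithms.

## 6. Managerial Implications

*Record when offers resolve.* A log that distinguishes purchase, rejection and expiry contains only the sign of $Z_t$. When Assumption 1 holds with $\sigma=0$, adding the timestamp lowers the worst-case regret exponent from at least $2/3$ to $1/2$. It requires no change to the offer format.

*The form of the response curve matters less than its reliability.* The seller need not know how surplus translates into speed. Unexplained variation in speed is what limits the gain. The full gain survives for $\sigma\le T^{-1/2}$, and the $T^{2/3}$ lower bound returns at $\sigma=T^{-1/3}$.

## 7. Conclusion

Under Assumption 1 with an exact monotone clock, personalized prices and deadlines can be learned with regret $\tilde O(\sqrt T)$, although neither demand nor timing has a parametric form. We leave open efficient implementation, adversarial contexts, clocks that vary with context, adaptation to unknown $\sigma$, and the optimal dependence on $L$ and $d$.

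# Appendix

## EC.1. Proof of Lemma 2

We suppress the design index and write $\omega^*=(m^*,D^*,\psi^*)$. For $C_1$ large, each probabilistic statement below fails with probability at most $T^{-6}$ per batch.

**Step 1: Concentration.** Condition on the contexts and prices. There are at most $|\mathcal V|^2(n+1)^4$ blocks. For each block, choose $O(n)$ breakpoints so that the expected count strictly between consecutive breakpoints is at most one. Bernstein's inequality and a union bound over intervals with these endpoints give

$$|N-\mathbb EN|\le\sqrt{H\,\mathbb EN/2}+H/2$$

for all $B$ and $J$. Since $|\mathbb EN-N^*|\le2\sigma|B|$, the model $\omega^*$ passes (1).

For any other passing model $\omega$, add the two instances of (1) and use

$$\sqrt{HN^\omega}\le\sqrt{HN^*}+\tfrac12H+\tfrac12|N^\omega-N^*|.$$

This proves (2) for every passing model.

For (b), we use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). With probability $1-\zeta$, every set $A$ in a class with growth function $\Pi$ satisfies

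$$P(A)-P_n(A)\le2\sqrt{P(A)\log(4\Pi(2n)/\zeta)/n}.$$

Here $\Pi(2n)\le|\mathcal V|^2(2n+1)^4$, which gives (b).

**Step 2: Coordinates.** For a clock $\psi$ and $z\in[0,\mu)$, let $\Lambda(z)=\inf\{s:\psi(s)>z\}$. The predicted probability of $Z>z$ at offset $\delta$ is $D(\delta+\Lambda(z))$.

Fix a threshold $z_0\in[0,\mu)$ and put $\lambda=\Lambda^*(z_0)$. Define $z(0)=z_0$ and $z(s)=\psi^*(\lambda+s)$ for $s>0$. Strict monotonicity gives $\Lambda^*(z(s))=\lambda+s$.

Let $\omega^\circ=(m^*,D,\psi)$ be the candidate with the true index, which exists by Step 1. Its error at offset $\delta$ and threshold $z(s)$ is

$$E(\delta,s)=D(\delta+g(s))-D^*(\delta+\lambda+s),\qquad g(s)=\Lambda(z(s)).\tag{4}$$

The function $g$ is finite and nondecreasing, so (4) has the form required by Lemma 1. Also,

$$N^*\big(B,(z(s),z(s')]\big)\le L_D|B|(s'-s)\qquad(0\le s\le s').\tag{5}$$

Events $\{Z<-z_0\}$ are treated identically after changing the signs of $Z$, $\xi$ and $\delta$. It therefore suffices to bound $E(\delta,0)$ uniformly in $z_0$.

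**Step 3: From rectangles to diagonals.** Let $B$ be a run of $b$ consecutive samples whose offsets $\delta_t$ span at most $w\le3$. Let $\gamma$ be a row or diagonal mapping them into $[0,2w]$. We claim that

$$\Big|\sum_{t\in B}\big[E(\delta_t,\gamma(\delta_t))-E(\delta_t,0)\big]\Big|\le C\ell\big(\sqrt{Hbw}+H+\sigma b\big).\tag{6}$$

Halve $B$ repeatedly by rank until there are $q$ pieces, where $q$ is the largest power of two not exceeding $\max\{1,\sqrt{bw/H}\}$. For a piece $P$, let $w_P$ be the span of its offsets, and let $s_P=\min_{t\in P}\gamma(\delta_t)$. At each depth, $\sum_Pw_P\le w$.

Move the second argument of $E$ from $0$ to $s_B$, and then from $s_P$ to $s_{P'}$ on each child $P'$ of each piece $P$. By (2) and (5), the first move changes the sum by at most $C(\sqrt{Hbw}+H+\sigma b)$. Since $0\le s_{P'}-s_P\le w_P$, the moves at any one depth change it by at most

$$C\sum_{P'}\big(\sqrt{H|P'|w_P}+H+\sigma|P'|\big)\le C\big(\sqrt{Hbw}+qH+\sigma b\big),$$

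using Cauchy–Schwarz.

Finally, on each terminal piece, move from $s_P$ to $\gamma(\delta_t)$. The change is at most $N^{\omega^\circ}(P,J)+N^*(P,J)$, where $J=(z(s_P),z(s_P+w_P)]$. By (2) and (5), this is at most $C(|P|w_P+H+\sigma|P|)$. Since $|P|\le2b/q$, these changes sum to at most $C(bw/q+qH+\sigma b)$. The choice of $q$ gives (6).

**Step 4: Passing to larger blocks.** Put $\rho_0=\max\{\ell^2\sigma,n^{-1/2}\}$. Fix $\rho\in[\rho_0,1/8]$ and set $\kappa=H\ell^4/\rho^2$. Call $\delta_0$ *flanked* if, for every $w\in[\rho,1]$, each of $[\delta_0-w,\delta_0]$ and $[\delta_0,\delta_0+w]$ contains at least $4\kappa w$ sample offsets.

Insert a flanked $\delta_0$ into the ordered sample, in the middle of any ties. For $\kappa\rho\le j\le\kappa$, its $j$th neighbor on either side is within $j/\kappa$ of it.

Let $B_0$ be the next $\lceil\kappa\rho\rceil$ samples. While $|B_i|\le\kappa/4$, consider the two runs of size $2|B_i|$ adjacent to $B_i$. Let $B_{i+1}$ be the one on which the mean of $E(\cdot,0)$ is larger in absolute value.

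By induction, $B_i$ lies within $2|B_i|$ ranks of $\delta_0$. Its two neighboring runs therefore exist, and the three runs span at most $w=8|B_i|/\kappa\le2$. By (6), the hypothesis of Lemma 1 holds with tolerance

$$C\ell\big(\sqrt{H/\kappa}+H/(\kappa\rho)+\sigma\big)\le\rho.$$

So the absolute mean on $B_i$ exceeds that on $B_{i+1}$ by at most $2\rho$.

There are at most $\ell$ steps. The last run has more than $\kappa/4$ samples, so (2) with $J=(z_0,\infty)$ bounds its absolute mean by $\rho$. Since $E$ is $2L_D$-Lipschitz in $\delta$, the mean on $B_0$ is within $C\rho$ of $E(\delta_0,0)$. Hence $e(\omega^\circ)\le C\ell\rho$ at every flanked offset.

By (b), $\delta_0$ is flanked if both of its one-sided intervals have $\nu$-mass at least $16\kappa w/n$ for every dyadic $w\in[\rho/2,1]$. Fix $w$ and a side. Within any interval of length $w$, the points violating this condition have total mass at most $16\kappa w/n$. Offsets lie in $[-1,2]$, so summing over intervals, sides and scales gives

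$$\nu\{e(\omega^\circ)>C\ell\rho\}\le C\ell\kappa/n=C\ell^5H/(n\rho^2).$$

The error $e$ is bounded. Summing over $\rho=2^i\rho_0$ therefore yields $\int e(\omega^\circ)^2d\nu\le C\beta$.

**Step 5: Selection.** The candidates are independent of the validation batches. For a pair of candidates, let $y$ be the conditional mean of $Y$, and take norms in $L^2(\nu)$. Then $\mathbb EW=\|f-y\|^2-\|f'-y\|^2$, and each summand is at most $2|f-f'|$ in absolute value. Bernstein's inequality gives, for all pairs,

$$|W-\mathbb EW|\le\tfrac14\|f-y\|^2+\tfrac14\|f'-y\|^2+CH/n.\tag{7}$$

By Step 4 and Assumption 1, the prediction $f^\circ$ of $\omega^\circ$ satisfies $\|f^\circ-y\|^2\le C\beta$, whatever thresholds are used. Thus (7) bounds the selection score of $\omega^\circ$ by $C$. It follows that $W_j(\hat\omega,\omega^\circ)\le C\beta_j$ for every $j$.

Applying (7) to this pair gives $\|\hat f-y\|^2\le C\beta$, and hence $\|\hat f-f^\circ\|^2\le C\beta$. The thresholds capture at least half of the supremum distance between the two models. The triangle inequality now proves (c). □

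## EC.2. Proof of Lemma 3

Start from $[0,1]$. Bisect an interval $c$ whenever some $\delta\in A_c$ fails to be $2\alpha$-optimal at some $v\in c$. In that case, let $\delta$ be $\alpha$-optimal at $v'\in c$, and let $\delta^*$ be optimal at $v$. Since $V(v')\ge V(v)+(v'-v)S(\delta^*)$,

$$\alpha<V(v)-V(v')-(v-v')S(\delta)\le(v-v')\big(S(\delta^*)-S(\delta)\big).\tag{8}$$

Only intervals longer than $\alpha$ are therefore bisected. This bounds the number of cells by $2/\alpha$ and the depth by $\log_2(2/\alpha)$.

Fix $t\in[-1,1]$. We count the cells with $t\in\operatorname{conv}A_c$. Define

$$\Phi(v)=V(v)-S(t)v,\qquad I_t=\{v\in[0,1]:\Phi(v)\le\min\Phi+2\alpha\}.$$

The set $I_t$ is an interval, because $\Phi$ is convex.

Suppose $\delta_-\le t\le\delta_+$ with $\delta_\pm\in A_c$, and let $v\in c$. Using $\delta_-$ for $v'>v$ and $\delta_+$ for $v'<v$ gives $V(v')\ge V(v)-2\alpha+(v'-v)S(t)$. Thus $c\subset I_t$.

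Let the parent of $c$ have length $b$, and suppose it is farther than $7b$ from both endpoints of $I_t$. If $\delta$ is $\alpha$-optimal at a point $v$ of the parent, then

$$\Phi(v)+2\alpha\ge\Phi(v\pm7b)\ge\Phi(v)-\alpha\pm7b\big(S(\delta)-S(t)\big).$$

So $|S(\delta)-S(t)|\le3\alpha/(7b)$. The right side of (8) for the parent is then at most $6\alpha/7$, a contradiction.

At each depth, only a bounded number of parents lie this close to an endpoint. Hence $t$ belongs to at most $C\log(1/\alpha)$ of the sets $\operatorname{conv}A_c$. Integrating over $t$ completes the proof. □

## EC.3. Proof of Theorem 1

For the analysis, run all $K$ stages, even if they extend past period $T$. With probability at least $1-T^{-2}$, Lemma 2 holds in every call to Fit. We work on this event, on which the remaining argument is deterministic. Probabilities below refer to a fresh context.

### EC.3.1. Sound contexts

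Call $x$ *sound at level $j$* if $e(\hat\omega_i;x,a)\le\varepsilon_j$ for every stage $i\ge j$ and every offer with $\Gamma(x,a)\le8\varepsilon_j$. At level 1, require this for every offer. Let $\mathcal X_k$ be the set of contexts sound at levels $1,\dots,k$, and let $\mathcal X_0$ contain all contexts.

An offer not covered at level $j+1$ has $\Gamma>4\varepsilon_j$. Thus, for $x\in\mathcal X_k$, $i\ge k\ge1$, and every offer,

$$e(\hat\omega_i;x,a)\le\varepsilon_k+\tfrac14\Gamma,\qquad \tfrac34\Gamma-2\varepsilon_k\le\Gamma^{\hat\omega_i}\le\tfrac54\Gamma+2\varepsilon_k.\tag{9}$$

The second statement follows from the first, because the two optimal profits differ by at most $\varepsilon_k$.

For $x\in\mathcal X_1$, every fitted optimal profit is at least $r_0-C/\ell^2$. Predicted profit is Lipschitz in the offset. Before clipping, an offer from a level-$k$ design with $k\ge2$ therefore has predicted profit within $C\ell\varepsilon_k\le C/\ell$ of the fitted optimum. This profit is positive, which forces the price into $(0,2)$. So clipping does not occur, and

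$$\Gamma^{\hat\omega_{k-1}}(x,a)\le C\ell\varepsilon_k.\tag{10}$$

By (9), these offers have $\omega^*$-profit at least $3r_0/4$, and hence $\omega^*$-sale probability at least $3r_0/8$.

We also use the following fact, valid in any model. If offsets $t,t'\in[-1,2]$ are such that one has sale probability at least $r_0/4$, then

$$|t-t'|\le C\sup_z\big|\mathbb P(Z>z\mid t)-\mathbb P(Z>z\mid t')\big|.\tag{11}$$

To see this, let $h=t'-t>0$ and write

$$S(t)=\sum_{i\ge0}\big[S(t+ih)-S(t'+ih)\big].$$

At most $2/h+2\le8/h$ terms are nonzero. By Step 2 of EC.1 with $z_0=0$, each term is a difference of the kind appearing in (11).

### EC.3.2. From average accuracy to all nearly optimal offers

**Lemma EC.1.** *For every $k\le K$, $\mathbb P(\mathcal X_{k-1}\setminus\mathcal X_k)\le CLK\ell^8\beta_k/\varepsilon_k^2$.*

*Proof.* Fix a deadline $\mu$ and a stage $i\ge k$. Let $\omega=(\hat m,D,\psi)$ be the fitted model, and drop the subscript $k$. It suffices to show that $\omega$ meets the level-$k$ requirement on $\mathcal X_{k-1}$, outside a set of mass $C\ell^4\beta/\eta^2$.

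For $k=1$, the price grid has at most $3\ell^4$ points. By Lemma 2(c) and Markov's inequality, $e\le\eta$ at all of them outside a set of that mass. Lipschitz continuity then gives $e\le C\eta\le\varepsilon$ at every price.

Now let $k\ge2$, and let $m'$ be the index used to build the design. For $x\in\mathcal X_{k-1}$, (9) shows that an offer with $\Gamma\le8\varepsilon$ has $\hat\omega_{k-1}$-gap at most $14\varepsilon$. We therefore need to treat only contexts at which $\mu$ is active, and prices in $m'(x)+A_c$.

*Good contexts.* Call such a context *good* if $e(\omega)\le\eta$ at both hubs of scale $w_c$, for every perturbation. By (3) and Lemma 2(c), those that are not good have mass at most $C\ell^4\beta/\eta^2$.

Discard each cell whose good contexts have mass below $12\ell^4w_cH/(n\eta^2)$. By (3), this discards good contexts of total mass at most $\beta/\eta^2$. Fix a remaining cell $c$ and a good context $x_0$ in it.

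*Agreement of the indices within the cell.* Choose $\delta\in A_c$. For each good $x$ in the cell, the price $m'(x)+\delta$ has $\hat\omega_{k-1}$-gap at most $42\varepsilon$. By (9), the error of $\hat\omega_{k-1}$ there is at most $C\varepsilon$. That model predicts the same law at all these contexts. Applying (11) in $\omega^*_\mu$ gives

$$|(m'-m^*)(x)-(m'-m^*)(x_0)|\le C\varepsilon.\tag{12}$$

Put $t(\delta)=\delta+(m'-m^*)(x_0)$. By (12), each good $x$ has an available perturbation $U(x)$ such that, for every $\delta$, the price $m'(x)+\delta+U(x)$ has true offset within $\eta$ of $t(\delta)$.

Take $\delta$ to be a hub of scale $w_c$. Compare this price at $x$ with the unperturbed price at $x_0$. Their true offsets differ by at most $\eta$, and $\omega$ has error at most $\eta$ at both. Their predicted laws under $\omega$ therefore differ by at most $C\eta$. Applying (11) in $\omega$, with $\Delta=\hat m-m^*$, gives

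$$|\Delta(x)-\Delta(x_0)|\le C\eta.\tag{13}$$

*Propagation to all hubs.* Fix a threshold $z_0$ and use the coordinates of Step 2 of EC.1, with $g$ built from the clock of $\omega$. Define

$$E(t,s)=D\big(t-\Delta(x_0)+g(s)\big)-D^*(t+\lambda+s).$$

At any context satisfying (13) and any price with true offset within $\eta$ of $t$, the error of $\omega$ at threshold $z(s)$ is within $C\eta$ of $E(t,s)$.

For a hub $\delta$ of scale $w$, consider the level-$k$ training samples of stage $i$ that satisfy (13) and have true offset within $\eta$ of $t(\delta)$. They form a block $B$. By (3) and the mass of good contexts in $c$, its expected size is at least $2Hw/\eta^2\ge H$. Lemma 2(b) gives $|B|\ge Hw/\eta^2$. Since $\sigma\le\eta\le w$, (2) and (5) yield

$$|E(t(\delta),s)-E(t(\delta),0)|\le C\eta\qquad(0\le s\le4w).$$

Each hub of scale $w/2$ lies between two hubs of scale $w$ that are at most $w$ apart. Lemma 1, applied to singletons, shows that the largest value of $|E(t(\delta),0)|$ grows by at most $C\eta$ from one scale to the next. At the top scale it is at most $\eta$, because $x_0$ is good. Every point of $\mathcal G_c$ is a hub of scale $\eta$. Thus $|E(t(\delta),0)|\le C\ell\eta$ throughout $\mathcal G_c$, uniformly in $z_0$.

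Finally, let $x$ be good and $p\in m'(x)+A_c$. By (12) and the definition of $\mathcal G_c$, the true offset of $p$ is within $\eta$ of $t(\mathcal G_c)$. Negative thresholds are symmetric. Hence $e(\omega;x,(p,\mu))\le C\ell\eta\le\varepsilon$. □

### EC.3.3. Summing the regret

Consider an offer made during a level-$j$ batch.

- If $j=1$ or $x\notin\mathcal X_1$, its gap is at most $C=C\ell^2\varepsilon_1$.
- If $j\ge2$ and $x\in\mathcal X_{k-1}\setminus\mathcal X_k$ with $k\ge2$, apply (9) at level $\min\{j,k\}-1$, together with (10). The gap is at most $C(\ell\varepsilon_j+\varepsilon_k)$.
- If $j\ge2$ and $x\in\mathcal X_K$, the same argument bounds the gap by $C\ell\varepsilon_j$.

The mean gap in such a round is therefore at most $C\ell^2(\varepsilon_j+\Sigma)$, where

$$\Sigma=\sum_{k\le K}\varepsilon_k\,\mathbb P(\mathcal X_{k-1}\setminus\mathcal X_k)=\tilde O(L\varepsilon_*).$$

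The last bound uses Lemma EC.1 and $\beta_k/\varepsilon_k\le2\ell^8\varepsilon_*$. After stage $K$, the same bound on the mean gap holds with $j=K$.

There are at most $2LK^2$ batches, and $n_j\varepsilon_j\le H/\varepsilon_*+1\le\sqrt{HT}+1$. Waiting periods cost at most $CK$. Replacing $\omega^*$-profit by actual profit costs at most $C\sigma T$, and the failure event costs at most $C$. Altogether,

$$\mathbb E[\mathrm{Regret}_T]=\tilde O\big(L\sqrt{HT}+LT\varepsilon_*\big)=\tilde O\big(L(\sqrt{HT}+\sigma T)\big).$$

For linear indices, let $\mathcal V$ be a $1/T$-net in the supremum norm, clipped to $[0,1]$. Then $\log|\mathcal V|=O(d\log T)$, and $\sigma$ increases by at most $L_D/T$. □

## EC.4. Proof of Theorem 2

We use the demand curves of Bekci (2026, Appendix EC.5). Let $Q_0(p)$ equal $1$ on $[0,1/4]$, $1/(4p)$ on $[1/4,3/4]$, $4(1-p)/3$ on $[3/4,1]$, and $0$ beyond. Divide $[3/8,5/8]$ into $N\ge2$ equal intervals $J_j$. Let $b_j$ be the tent function on $J_j$ with height $h=1/(64N)$. For $\alpha\in(0,1]$, put

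$$Q_j(p)=Q_0(p)+\alpha b_j(p)/p.$$

These are 4-Lipschitz survival functions with $\|Q_j-Q_0\|_\infty\le4h$. Under $Q_j$, optimal revenue is $1/4+\alpha h$, and prices outside $J_j$ earn at most $1/4$. Take $m\equiv0$, $D=Q_j$, $\mu=1$ and $\psi=\tanh$.

*The $\sqrt T$ term.* Use the exact models with $N=2$ and $\alpha=c'/\sqrt T$. Their valuation densities differ by $O(\alpha)$, and only where both are bounded below. The laws of $T$ valuations thus have relative entropy $O(c'^2)$. For small $c'$, their total variation distance is at most $1/2$, and the same holds for the observed histories. Every price loses at least $\alpha h$ in one of the two instances. The two expected regrets therefore sum to at least $T\alpha h/2$.

*The misspecification term.* For $\sigma>0$, take $\alpha=1$ and $N=\max\{2,\lceil T^{1/3}\rceil,\lceil1/\sigma\rceil\}$. In instance $j$, a sale occurs with probability $Q_j(p)$. Conditional on its sign, $Z$ has the same law as in the exact $Q_0$ model. This law is within $8h\le\sigma$ of the exact $Q_j$ model, so Assumption 1 holds.

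The one-round relative entropy from instance $0$ to instance $j$ is zero outside $J_j$. Inside $J_j$, it is a Bernoulli divergence of at most $128h^2$. Let $T_j$ count the prices posted in $J_j$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give

$$\frac1N\sum_j\mathbb E_jT_j\le\frac TN+8Th\sqrt{\frac TN}\le\frac{5T}8.$$

Some instance therefore has regret at least $3Th/8\ge c\min\{\sigma T,T^{2/3}\}$. Taking the worse of the two constructions proves (a).

For (b), use the exact models with $\alpha=1$ and $N=\max\{2,\lceil T^{1/3}\rceil\}$. The sign of $Z$ is a Bernoulli observation, so the same calculation applies. □
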